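\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\pop}{\mathscr{R}}
\newcommand{\emp}{\widehat{\mathscr{R}}}
\newcommand{\trim}{\widetilde{\mathscr{R}}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\comp}{\mathfrak{C}}
\newcommand{\Var}{\mathrm{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The critical Rényi order for generalization bounds\\ under a finite variance or central moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

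\begin{document}
\maketitle

\begin{abstract}
This paper determines which divergences give a PAC-Bayes bound when only the variance, or another central moment, of the loss is bounded. The relative entropy does not: a posterior with no training loss and unit relative entropy can have an arbitrarily large risk. This disproves the bounded-variance theorem of Rodríguez-Gálvez, Rivasplata, Thobaben, and Skoglund. However, a slightly larger divergence does. If the $p$-th central moment is bounded and the empirical risk is multiplied by $n/(n-k+1)$, then the Rényi divergence of order $\alpha$ gives a bound if and only if $\alpha\ge pk/(pk-1)$. At this critical order the bound is already of high probability and, for complexities up to $k$, has the same rate as for $\alpha=\infty$. We find the optimal rate for every $p>1$, and the optimal constant for $p=2$, which is the one for sub-Gaussian losses. This answers a question of Guedj and Pujol. The main tool is a Khintchine inequality for trimmed sums: after its $k-1$ largest terms are deleted, a sum of independent centered variables with finite variance has a positive part whose $2k$-th moment is at most that of a Gaussian.
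\end{abstract}

\section{Introduction}

A learning algorithm receives a training set $S=(Z_1,\dots,Z_n)$ of independent instances with an unknown law $\bP_Z$ on $\cZ$, and draws a hypothesis $W\in\cW$ from a \emph{posterior} $\bP_W^S$. Given a loss $\ell:\cW\times\cZ\to\bR_+$, one wishes to certify that the \emph{population risk} $\pop(w)\coloneqq\bE\ell(w,Z)$ of the output is small. The available evidence consists of the training losses, usually summarized by the \emph{empirical risk} $\emp(w,S)\coloneqq\frac1n\sum_{i}\ell(w,Z_i)$.

PAC-Bayesian bounds~\cite{mcallester} compare the posterior averages $\pop\coloneqq\bE^S\pop(W)$ and $\emp\coloneqq\bE^S\emp(W,S)$, where $\bE^S$ is the expectation given $S$. The price of the comparison is a divergence from a data-independent \emph{prior} $\bQ_W$. Let $\cP$ be the set of posteriors that have a density $L\coloneqq\mathrm d\bP_W^S/\mathrm d\bQ_W$. The Rényi divergence
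\[
\D_\alpha\coloneqq\frac1{\alpha-1}\log\int L^\alpha\,\mathrm d\bQ_W
\]
is non-decreasing in $\alpha\in[1,\infty]$. It equals the relative entropy $\D$ at $\alpha=1$, and $\log(1+\chi^2)$ at $\alpha=2$~\cite{vanerven}. For $q>1$ and a confidence parameter $\beta\in(0,1)$, we abbreviate
\[
\D_{[q]}\coloneqq\D_{q/(q-1)},\qquad \comp_q\coloneqq\D_{[q]}+\log\frac2\beta .
\]
Thus, a large $q$ means an order close to one. We also write $[x]_+\coloneqq\max\{x,0\}$ and $[n]\coloneqq\{1,\dots,n\}$.

\subsection{PAC-Bayesian bounds for heavy tails}

For $\sigma$-sub-Gaussian losses, the benchmark for the gap $\pop-\emp$ is $\sqrt{2\sigma^2(\D+\log(1/\beta))/n}$. Bounds of a similar shape hold for heavy-tailed losses with bounded \emph{raw} moments~\cite{alquier2006,holland,note}. In particular, Rodríguez-Gálvez et al.~\cite{note} use Alquier's truncation method to reach the rate $n^{-(p-1)/p}$ under a bounded raw $p$-th moment, with a constant factor in front of the empirical risk.

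A bound on a raw moment is already a bound on the risk of every hypothesis. The natural counterpart of sub-Gaussianity restricts only the fluctuations:
\begin{equation}\label{eq:moment}
\bE|\ell(w,Z)-\pop(w)|^p\le\sigma^p\qquad\text{for all }w\in\cW .
\end{equation}
Much less is known under~\eqref{eq:moment}. For $p=2$, Alquier and Guedj~\cite{alquierguedj} proved that, with probability at least $1-\beta$,
\begin{equation}\label{eq:ag}
\pop\le\emp+\sqrt{\frac{\sigma^2(1+\chi^2)}{n\beta}} .
\end{equation}
This is exponentially worse than the benchmark in both the divergence and the confidence. Related bounds with power-type dependency measures appear in~\cite{begin,ohnishi,momeni}. The supermartingale bounds of~\cite{haddouche,chugg} use the relative entropy, but contain either a raw moment or the sum $\sum_i(\ell(W,Z_i)-\pop(W))^2$, which involves the unknown risk.

Guedj and Pujol~\cite{guedjpujol} asked whether a bounded variance allows a PAC-Bayes bound of order $\sqrt{\log(1/\beta)}$, possibly with a robust estimate of the risk. They observed that $\beta$ cannot be smaller than $e^{-O(n)}$, and argued that such a bound seems impossible even with a restriction on $\beta$. Later, \cite[Theorem 5]{note} stated that
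\begin{equation}\label{eq:claim}
\pop\le\big[1-2\sqrt{C}\big]_+^{-1}\big[c_1\emp+2\sqrt{\sigma^2C}\big],\qquad C=\frac{c_2}{n}\Big(1.1\,\D+\log\frac{10e\pi^2\xi(n)}{\beta}\Big),
\end{equation}
where $\sqrt n\le\xi(n)\le2+\sqrt{2n}$ and one may take $c_1=c_2=e/(e-1)$. We will see that~\eqref{eq:claim} is false, and that the exponential improvement it aimed for is nevertheless attainable.

\subsection{Contributions}

The truncation method modifies the largest losses. Under~\eqref{eq:moment}, an upper bound on the risk is threatened by the \emph{smallest} ones, so we discard those. For $k\in[n]$, let $\emp_k(w,S)$ be the average of the $n-k+1$ largest training losses of $w$, and let $\emp_k\coloneqq\bE^S\emp_k(W,S)$. Since the loss is non-negative,
\begin{equation}\label{eq:kappa}
\emp\le\emp_k\le\kappa_k\emp,\qquad\text{where }\kappa_k\coloneqq\frac n{n-k+1}.
\end{equation}
Hence, every bound in terms of $\emp_k$ is also a bound in terms of the ordinary empirical risk. The results are the following.

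\begin{itemize}
\item We characterize the $f$-divergences that give a bound, for every Orlicz condition on the centered loss and every factor in front of $\emp$ (Theorem~\ref{th:char}). The relative entropy requires exponential tails. Under~\eqref{eq:moment} and with the factor $\kappa_k$, the critical Rényi order is $pk/(pk-1)$.
\item We prove high-probability bounds at exactly the critical order, together with matching lower bounds (Theorems~\ref{th:variance}, \ref{th:moment}, and~\ref{th:minimax}). For $p=2$, they attain the sub-Gaussian constant $\sqrt2$. For the usual Gaussian posteriors, they hold with the relative entropy itself.
\item We prove a Khintchine inequality for trimmed sums that needs only second moments (Theorem~\ref{th:khintchine}). It also gives two-sided bounds with unknown variances, bounds in expectation, and single-draw bounds.
\end{itemize}

\section{The trimming method}

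\subsection{Why the relative entropy fails}\label{sec:memo}

The following \emph{memorization problem} is behind our impossibility results. Its parameters are integers $k\in[n]$ and $N\ge k$, a height $b>0$, and masses $\eta,\varepsilon\in(0,1)$.

The instances are uniform on $\cZ=[N]$. The class $\cW$ consists of a hypothesis $\circ$ whose loss is always zero, and of all lists $w\in[N]^k$. A list has loss $0$ on the instances it contains and loss $b$ on the others. The prior gives mass $1-\eta$ to $\circ$ and mass $\eta N^{-k}$ to each list. The algorithm returns $(Z_1,\dots,Z_k)$ with probability $\varepsilon$, and $\circ$ otherwise. For every training set,
\begin{equation}\label{eq:memo}
\pop\ge\varepsilon b\Big(1-\frac kN\Big)\qquad\text{and}\qquad\emp\le\varepsilon b\Big(1-\frac kn\Big).
\end{equation}

\begin{proposition}\label{prop:counter}
For all $n$ and all $M>0$, there are a finite problem with variance bounded by $1$, a prior, and an algorithm such that $\emp=0$, $\D=1$, and $\pop\ge M$ for every training set.
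\end{proposition}

\begin{proof}
Take $k=n$, $b=\sqrt{N/n}$, and $\eta=\varepsilon=1/(n\log N)$. Each variance is at most $b^2n/N=1$, and $\D=\varepsilon\log N^n=1$. By~\eqref{eq:memo}, $\emp=0$, and $\pop\to\infty$ as $N\to\infty$.
\end{proof}

For example, $n=10^4$ and $N=10^{20}$ give $\pop>200$, whereas~\eqref{eq:claim} with $\beta=0.025$ asserts that $\pop<0.13$. Since $\I(W;S)\le\bE\D=1$, the version in expectation~\cite[Theorem 9]{note} fails as well. The proof of~\eqref{eq:claim} uses the inequality $\Var^S(\ell(W,Z))\le\sup_w\Var(\ell(w,Z))$, which omits the term $\Var^S(\pop(W))$ of the law of total variance.

Placing a small mass on an extreme outcome is a known way to defeat the relative entropy for heavy-tailed rewards~\cite{kwa,zhang}. There, the heavy tail lies in the direction to be controlled. Here, the lower tail of each loss is bounded, and the mechanism works because the risk varies across hypotheses.

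\subsection{A Khintchine inequality for trimmed sums}

Rényi divergences turn moment bounds into PAC-Bayes bounds through the following standard step~\cite{begin,alquierguedj}.

\begin{lemma}\label{lem:holder}
Let $q>1$, and let $g\ge0$ be measurable with $\bE g(w,S)^q\le m^q$ for all $w$. With probability at least $1-\beta$, simultaneously for all posteriors in $\cP$,
\[
\bE^Sg(W,S)\le m\exp\Big(\frac{\D_{[q]}+\log(1/\beta)}{q}\Big).
\]
\end{lemma}

\begin{proof}
By Fubini's theorem and Markov's inequality, $\int g(w,S)^q\,\mathrm d\bQ_W(w)\le m^q/\beta$ with probability at least $1-\beta$. Apply Hölder's inequality, noting that the norm of $L$ of order $q/(q-1)$ under $\bQ_W$ is $e^{\D_{[q]}/q}$.
\end{proof}

Under a variance condition, the empirical risk may have only two moments. This forces $q=2$ and leads to~\eqref{eq:ag}. The next theorem shows that each deleted observation provides two more moments, and that these are bounded by the Gaussian ones. Throughout, $G$ is a standard Gaussian variable.

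\begin{theorem}\label{th:khintchine}
Let $Y_1,\dots,Y_n$ be independent and centered, with variances at most $\sigma^2$. For $k\in[n]$, let $T_k$ be their sum after the $k-1$ largest are deleted. Then, for all $a\ge0$,
\[
\bE[a+T_k]_+^{2k}\le\bE(a+\sigma\sqrt n\,G)^{2k}.
\]
\end{theorem}

\begin{proof}
For $j\ge1$, let $T_{i,j}$ be the sum of $Y_1,\dots,Y_i$ without its $j-1$ largest terms, with $T_{i,j}=0$ if $i<j$. Set $T_{i,0}=+\infty$ and $[\,\cdot\,]_+^0=1$. For $i\ge j\ge1$, the variable $T_{i,j}$ is the smallest sum over subsets of $[i]$ of size $i-j+1$. Distinguishing whether the subset contains $i$ gives
\begin{equation}\label{eq:rec}
T_{i,j}=\min\{T_{i-1,j}+Y_i,\;T_{i-1,j-1}\}.
\end{equation}

Let $h(x)=[x]_+^{2j}$, $u=a+T_{i-1,j}$, and $v=a+T_{i-1,j-1}$. We claim that, for all $y\in\bR$,
\begin{equation}\label{eq:taylor}
h(\min\{u+y,v\})\le h(u)+h'(u)\mathbf 1_{\{u\le v\}}\,y+j(2j-1)[v]_+^{2j-2}y^2 .
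\end{equation}
If $u>v$, the left side is at most $h(u)$, and the claim follows. If $u\le v$ and $y\le v-u$, the claim is Taylor's formula, since $h''\le2j(2j-1)[v]_+^{2j-2}$ almost everywhere to the left of $v$. Finally, on the range $y\ge v-u\ge0$, the left side is constant and the right side is non-decreasing. This proves~\eqref{eq:taylor}.

Let $M_{i,j}=\bE[a+T_{i,j}]_+^{2j}$. The pair $(u,v)$ is independent of $Y_i$, so~\eqref{eq:rec} and~\eqref{eq:taylor} yield
\[
M_{i,j}\le M_{i-1,j}+j(2j-1)\sigma^2M_{i-1,j-1},
\]
where all terms are finite by induction on $i$. The same inequality is trivial for $1\le i<j$.

The Gaussian moments $N_j(s)=\bE(a+\sqrt s\,G)^{2j}$ satisfy $N_0=1$ and $N_j'=j(2j-1)N_{j-1}$. They are therefore non-decreasing, and
\[
N_j(s+\sigma^2)\ge N_j(s)+j(2j-1)\sigma^2N_{j-1}(s).
\]
As $M_{0,j}=N_j(0)$ and $M_{i,0}=1$, induction on $i$ gives $M_{i,j}\le N_j(i\sigma^2)$ for all $j$.
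\end{proof}

For $a=0$ and random signs, the ratio of the two sides tends to $1/2$ as $n\to\infty$ with $k$ fixed. So the $2k$-th moment is bounded optimally up to a factor of two.

Klass and Nowicki~\cite{klass} used the largest terms of a sum of symmetric variables to improve Hoffmann-Jørgensen's tail inequality. Trimmed means are also known to have sub-Gaussian deviations at a confidence level matched to the amount of trimming~\cite{lugosi,oliveira}. Such a deviation bound cannot be used in Lemma~\ref{lem:holder}, which is the obstacle identified in~\cite{guedjpujol}. Theorem~\ref{th:khintchine} supplies a moment instead.

\section{Losses with a bounded variance}

In this section, the loss satisfies~\eqref{eq:moment} with $p=2$, unless stated otherwise. We begin with fixed parameters.

\begin{lemma}\label{lem:fixed}
Let $k\in[n]$, $t\in(0,k]$, and $\beta\in(0,1)$. With probability at least $1-\beta$, simultaneously for all posteriors in $\cP$,
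\[
\pop\le\emp_k+\kappa_k\sqrt{\frac{2\sigma^2t}n}\,\Big[1+\frac kt\Big(e^{(\comp_{2k}-t)/(2k)}-1\Big)\Big].
\]
In particular, $\pop\le\emp_k+\kappa_k\sqrt{2\sigma^2t/n}$ whenever $\comp_{2k}\le t$.
\end{lemma}

\begin{proof}
Let $\lambda=\sqrt{2t}$ and $a=2k/\lambda-\lambda\ge0$. Since $[x]_+^{2k}\le(2k/\lambda)^{2k}e^{\lambda x-2k}$,
\begin{equation}\label{eq:gauss}
\bE(a+G)^{2k}\le2\,\bE[a+G]_+^{2k}\le2(2k/\lambda)^{2k}e^{-t}.
\end{equation}
For $Y_i=\pop(w)-\ell(w,Z_i)$, the trimmed sum is
\begin{equation}\label{eq:T}
T_k(w)=(n-k+1)\big(\pop(w)-\emp_k(w,S)\big).
\end{equation}
Let $g=[a+T_k(w)/(\sigma\sqrt n)]_+$, so that $\pop(w)\le\emp_k(w,S)+\kappa_k\sigma(g-a)/\sqrt n$. By Theorem~\ref{th:khintchine}, \eqref{eq:gauss}, and Lemma~\ref{lem:holder} with $q=2k$, we have $\bE^Sg\le(2k/\lambda)e^{(\comp_{2k}-t)/(2k)}$. Subtracting $a$ gives the result.
\end{proof}

For $k=t=1$, this is~\eqref{eq:ag} up to a factor $2/\sqrt e$ in the square-root term. When $k$ is much larger than $t$ and $\comp_{2k}$, the bracket approaches $(t+\comp_{2k})/(2t)$, as in the parametric bound for sub-Gaussian losses. We record that~\eqref{eq:gauss} with $t=k$ reads
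\begin{equation}\label{eq:gauss0}
\bE G^{2k}\le2(2k/e)^k .
\end{equation}

\subsection{Optimizing the parameter in the bound}

The amount of trimming may be chosen after seeing the data. Apply Lemma~\ref{lem:fixed} with $t=k$ and confidence parameter $\beta/(k(k+1))$, and take a union bound over $k$.

\begin{theorem}\label{th:variance}
Let the variance be bounded by $\sigma^2$, and let $\beta\in(0,1)$. With probability at least $1-\beta$,
\[
\pop\le\emp_k+\kappa_k\sqrt{\frac{2\sigma^2k}n}\le\frac n{n-k+1}\bigg(\emp+\sqrt{\frac{2\sigma^2k}n}\bigg)
\]
simultaneously for all posteriors in $\cP$ and all $k\in[n]$ such that
\begin{equation}\label{eq:cond}
k\ge\D_{[2k]}+\log\frac{2k(k+1)}\beta .
\end{equation}
\end{theorem}

The complexity of a posterior is thus the smallest $k$ satisfying~\eqref{eq:cond}. The larger it is, the closer to one is the order at which it is measured.

Since $\D_{[2k]}\le\log(1+\chi^2)$, Theorem~\ref{th:variance} improves~\eqref{eq:ag} exponentially in both $\chi^2$ and $1/\beta$. For the values used in~\cite[Fig.~1]{note}, namely $\beta=\emp=0.025$, $\chi^2=200$, $n=10^4$, and $\sigma=1$, the choice $k=16$ gives $\pop\le0.082$. In comparison, \eqref{eq:ag} gives $0.92$, and~\eqref{eq:claim} with $\log(1+\chi^2)$ in place of $\D$ would give $0.17$.

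\subsection{When the relative entropy suffices}

If the posterior is the prior conditioned on a set, then all its Rényi divergences equal $\D$. This covers deterministic algorithms on countable classes. Gaussian posteriors lose at most one nat, as shown in Appendix~\ref{app:gauss}.

\begin{corollary}\label{cor:gauss}
Suppose that the prior and the posterior are non-degenerate Gaussians, and that the posterior covariance is at most the prior covariance in the positive semidefinite order. Then~\eqref{eq:cond} holds as soon as $k\ge\D+1+\log(2k(k+1)/\beta)$.
\end{corollary}

For these posteriors we obtain a bound of the form sought in~\eqref{eq:claim}, with no $\log n$ term. The factor in front of $\emp$ is $1+O(k/n)$ for $k\le n/2$, instead of $c_1(1+O(\sqrt{k/n}))$.

\subsection{Unknown variances and two-sided bounds}

Trimming does not use the value of $\sigma$, so no uniform bound on the variance is needed. For $2k\le n+1$, let $\trim_k(w,S)$ be the average of the training losses without the $k-1$ smallest and the $k-1$ largest. The next result is proved in Appendix~\ref{app:two}.

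\begin{theorem}\label{th:two}
Let $\ell$ be real-valued, with a finite variance $\sigma^2(w)$ for each $w$. Let $2k\le n+1$ and $\beta\in(0,1)$. With probability at least $1-\beta$,
\[
\bE^S\big|\pop(W)-\trim_k(W,S)\big|\le\frac{(1+\sqrt2)\,n}{n-2k+2}\sqrt{\frac{k\,\bE^S\sigma^2(W)}n}
\]
simultaneously for all posteriors in $\cP$ with $\D_{[k]}+\log(4/\beta)\le k$.
\end{theorem}

Hence, the question of~\cite{guedjpujol} has a positive answer also for losses of either sign and for deviations in both directions.

\section{Losses with a bounded central moment}

We now let $p>1$ be arbitrary. Given $p$, $n$, and $k$, define the increasing concave function
\[
\psi(t)\coloneqq
\begin{cases}
(t/n)^{1-1/p},&1<p\le2,\\[2pt]
\min\big\{(t/n)^{1/2},\ (t/n)^{1-1/p}(n/k)^{1-2/p}\big\},&p>2 .
\end{cases}
\]

\begin{theorem}\label{th:moment}
There is a universal constant $c$ with the following property. Assume~\eqref{eq:moment}, and let $k\in[n]$ and $\beta\in(0,1)$. With probability at least $1-\beta$, simultaneously for all posteriors in $\cP$,
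\[
\pop\le\emp_k+c\,p\,\sigma\,\psi\big(\min\{\comp_{pk},k\}\big)\,e^{\comp_{pk}/(pk)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:moment}. For $k=\lceil n/2\rceil$, we have $\kappa_k\le2$ and $\psi(t)\le2(t/n)^{1-1/p}$. Therefore, the interpolation between slow and fast rates described in~\cite{note} for raw moments persists for central moments, with a Rényi order of $1+O(1/n)$.

\subsection{The admissible dependency measures}

Let $\Phi:\bR_+\to\bR_+$ be convex and increasing, with $\Phi(0)=0$ and $\Phi(x)/x\to\infty$. We call a problem \emph{$\Phi$-bounded} if $\bE\Phi(|\ell(w,Z)-\pop(w)|)\le1$ for all $w$. For a convex $f:[0,\infty)\to\bR$ with $f(1)=0$, let
\[
\D_f\coloneqq\int f(L)\,\mathrm d\bQ_W\qquad\text{and}\qquad f^*(x)\coloneqq\sup_{u\ge0}\{xu-f(u)\}.
\]

\begin{theorem}\label{th:char}
Fix $n$, $\kappa\ge1$, $d>0$, and $\beta\in(0,1)$, and let $k=\lfloor n(1-1/\kappa)\rfloor+1$. The following are equivalent.
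\begin{enumerate}
\item[(a)] There is a finite $\Delta$ such that, for every $\Phi$-bounded problem and every prior, with probability at least $1-\beta$, all posteriors in $\cP$ with $\D_f\le d$ satisfy $\pop\le\kappa\emp+\Delta$.
\item[(b)] There is a $B>0$ such that $f^*(x)\le\Phi(Bx)^k$ for all large $x$.
\end{enumerate}
If (b) fails, then for each $M$ some finite $\Phi$-bounded problem, prior, and algorithm have $\D_f\le d$ and $\pop\ge\kappa\emp+M$ for every training set. When $k=n$, they also have $\emp=0$.
\end{theorem}

The proof is in Appendix~\ref{app:char}. For the relative entropy, $f^*(x)=e^{x-1}$, so (b) holds exactly when $\Phi$ grows at least exponentially. Even bounded central moments of all orders are insufficient.

For $\Phi(x)=x^p$ and $f(u)=u^\alpha-1$ with $\alpha>1$, the conjugate grows like $x^{\alpha/(\alpha-1)}$, so (b) becomes $\alpha\ge pk/(pk-1)$. Below the order $pn/(pn-1)$, the counterexample outputs only hypotheses whose training losses all vanish. In that range, replacing $\emp(w,S)$ by any other function of the training losses of $w$ cannot help.

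\subsection{The optimal bound}

Let $\Delta^\star=\Delta^\star(p,n,k,\alpha,d,\beta)$ be the infimum of the numbers $\Delta\ge0$ with the following property. For every problem satisfying~\eqref{eq:moment} and every prior, with probability at least $1-\beta$,
\[
\pop\le\kappa_k\emp+\sigma\Delta\qquad\text{for all posteriors with }\D_\alpha\le d .
\]

\begin{theorem}\label{th:minimax}
Let $p>1$, $k\in[n]$, $\alpha\in[1,\infty]$, $d>0$, $\beta\in(0,1)$, and $t=d+\log(2/\beta)$.
\begin{enumerate}
\item[(i)] If $\alpha<pk/(pk-1)$, then $\Delta^\star=\infty$.
\item[(ii)] If $\alpha\ge pk/(pk-1)$ and $81\le t\le k$, then $\psi(t)/c\le\Delta^\star\le c\,p\,\psi(t)$ for a universal constant $c$.
\item[(iii)] If $p=2$, then along any sequence of parameters with $\alpha\ge2k/(2k-1)$, $t\to\infty$, and $t\le k=o(n)$,
\[
\Delta^\star=(1+o(1))\sqrt{2t/n}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. There is no intermediate regime: below the critical order no bound exists, and at the critical order the rate is the same as for $\D_\infty$. By~\eqref{eq:kappa}, the lower bounds also apply with $\emp_k$ in place of $\kappa_k\emp$. Theorem~\ref{th:moment} remains valid for $t>k$, but we do not claim that it is tight there.

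\section{Extension of the results}

Theorem~\ref{th:khintchine} concerns a fixed hypothesis, so it can be combined with other changes of measure, such as those of~\cite{esposito,rivasplata}. Let $\I_{[q]}$ be Sibson's mutual information of order $q/(q-1)$. It is the infimum over $\bQ_W$ of the Rényi divergence of that order of $\bP_{W,S}$ from $\bQ_W\otimes\bP_S$.

\begin{theorem}\label{th:ext}
Let the variance be bounded by $\sigma^2$, and fix an algorithm in $\cP$. For every $k\in[n]$,
\begin{equation}\label{eq:exp}
\bE\pop(W)\le\bE\emp_k(W,S)+\kappa_k\sqrt{\frac{\sigma^2(2k-1)}n\Big(e^{\I_{[2k]}/k}-1\Big)} .
\end{equation}
Moreover, with probability at least $1-\beta$ over $(W,S)$,
\[
\pop(W)\le\emp_k(W,S)+\kappa_k\sqrt{2\sigma^2k/n}
\]
for all $k\in[n]$ with $k\ge\log L(W)+\log(2k(k+1)/\beta)$.
\end{theorem}

\begin{proof}
The coefficient of $a^{2k-2j}$ in $\bE(a+G)^{2k}$ is $\binom kj\prod_{i=0}^{j-1}(2k-1-2i)$. Hence, $\bE(a+G)^{2k}\le(a^2+2k-1)^k$. With $T_k(w)$ as in~\eqref{eq:T}, Hölder's inequality under $\bQ_W\otimes\bP_S$ and Theorem~\ref{th:khintchine} give, after optimizing over $\bQ_W$,
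\[
\bE\Big[a+\frac{T_k(W)}{\sigma\sqrt n}\Big]_+-a\le e^{\I_{[2k]}/(2k)}\sqrt{a^2+2k-1}-a .
\]
The infimum over $a\ge0$ of the right side is $\sqrt{(2k-1)(e^{\I_{[2k]}/k}-1)}$, which proves~\eqref{eq:exp}.

Next, by Theorem~\ref{th:khintchine} and~\eqref{eq:gauss0}, the variable $[T_k(W)]_+^{2k}/L(W)$ has mean at most $2(2kn\sigma^2/e)^k$. Markov's inequality at level $\beta/(k(k+1))$ and a union bound over $k$ prove the second statement.
\end{proof}

For $k=1$, \eqref{eq:exp} implies the bound $\sqrt{\sigma^2\chi^2/n}$ of~\cite{wasserstein}. For $k\to\infty$ with $\I_{[2k]}=o(k)$ and $k=o(n)$, its last term is asymptotic to $\sqrt{2\sigma^2\I_{[2k]}/n}$. This has the form and the constant of the sub-Gaussian bound of Xu and Raginsky~\cite{xu}.

\appendices

\section{Proof of Corollary~\ref{cor:gauss}}\label{app:gauss}

We first show that $\D_\alpha\le\alpha\D$ for $\alpha=1+r>1$. After an affine change of variables, the prior is standard and the posterior has a diagonal covariance. Both divergences add over coordinates. So it suffices to consider the posterior $\mathcal N(m,1-u)$ with $u\in[0,1)$, for which
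\begin{align*}
2\D&=m^2-u-\log(1-u)\ge m^2+\frac{u^2}2,\\
2\D_\alpha&=\frac{\alpha m^2}{1+ru}-\frac{\log(1+ru)}r-\log(1-u)\le2\D+r\Big(m^2+\frac{u^2}2\Big)\le2\alpha\D .
\end{align*}
The assumption on $k$ implies $\D\le2k-1$. Therefore, $\D_{[2k]}\le\D+\D/(2k-1)\le\D+1$. \hfill$\square$

\section{Proof of Theorem~\ref{th:two}}\label{app:two}

The statement is empty unless $k\ge2$. Fix $w$ and let $Y_i=(\pop(w)-\ell(w,Z_i))/\sigma(w)$, with $Y_i=0$ if $\sigma(w)=0$. Let $V$ be the sum of the $Y_i$ without the $k-1$ largest and the $k-1$ smallest. Almost surely,
\[
(n-2k+2)\big(\pop(w)-\trim_k(w,S)\big)=\sigma(w)V .
\]
By Fubini's theorem, this holds almost surely for $\bQ_W$-almost every $w$.

Let $\tau=\sqrt{n/(4k)}$ and $X_i=\max\{Y_i,-\tau\}$. Then $\Var(X_i)\le1$. The mean $\mu$ of $X_i$ lies in $[0,1/(4\tau)]$, because $[x-\tau]_+\le x^2/(4\tau)$. Let $T$ be the sum of the $X_i-\mu$ without the $k-1$ largest. Replacing $Y_i$ by $X_i$ can only increase $V$, and each of the $k-1$ smallest $X_i$ is at least $-\tau$. Hence,
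\[
V\le T+n\mu+k\tau\le T+\sqrt{nk}.
\]
The same argument applies to $-V$. By Theorem~\ref{th:khintchine} and~\eqref{eq:gauss0}, the variable $H=[|V|-\sqrt{nk}]_+$ therefore satisfies $\bE H^{2k}\le4(2nk/e)^k$.

Lemma~\ref{lem:holder} with $g=H^2$ and $q=k$ gives $\bE^SH^2\le2nk$ for all the posteriors in the statement. By the Cauchy--Schwarz inequality,
\[
\bE^S\big[\sigma(W)|V|\big]\le\big(\sqrt{nk}+\sqrt{2nk}\big)\sqrt{\bE^S\sigma^2(W)},
\]
which is the result. \hfill$\square$

\section{Proof of Theorem~\ref{th:moment}}\label{app:moment}

For $x\in\bR^n$, let $A_j(x)$ be the average of its $n-j+1$ smallest coordinates, and let $x_{(j)}$ be its $j$-th largest coordinate. Then $A_j(x)\le x_{(j)}$, and $A_j(x)$ is non-increasing in $j$. We write $\|\cdot\|_q$ for the $L^q$ norm.

\begin{lemma}\label{lem:trunc}
Let $X_1,\dots,X_n$ be i.i.d., $j\in[n]$, and $\tau>0$. If $\bE e^{\min\{X_1/\tau,1\}}\le1+j/n$ and $\bE[X_1/\tau]_+^p\le j/n$, then $\|[A_j(X)]_+\|_{pj}\le34\,p\,\tau j/n$.
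\end{lemma}

\begin{proof}
We may take $\tau=1$. Let $q=pj$. We have
\begin{equation}\label{eq:order}
[X_{(j)}]_+^q\le\sum_{|J|=j}\prod_{i\in J}[X_i]_+^p,
\end{equation}
and the right side has mean at most $\binom nj(j/n)^j\le e^j$. Thus $\|[A_j(X)]_+\|_q\le e$, which settles the case $j>n/2$.

Let $j\le n/2$, and let $N$ count the $X_i$ larger than $1$. If $A_j(X)>0$, all the deleted terms are positive. Consequently,
\[
(n-j+1)[A_j(X)]_+\le\Big[\sum_{i=1}^n\min\{X_i,1\}\Big]_++N[X_{(j)}]_+ .
\]
Since $[x]_+^q\le(q/e)^qe^x$, the first term has norm at most $(q/e)e^{j/q}\le q$.

For the second term, multiply~\eqref{eq:order} by $N^q$. In the summand indexed by $J$, use $N\le j+N_J$, where $N_J$ counts the indices $i\notin J$ with $X_i>1$. This count is independent of $(X_i)_{i\in J}$. As $\bP[X_1>1]\le j/n$, we have $\bE e^{j+N_J}\le e^{ej}$, and so $\|j+N_J\|_q\le e^{e-1}q$. The second term thus has norm at most $e^eq\le16q$. Dividing $17q$ by $n-j+1\ge n/2$ finishes the proof.
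\end{proof}

\emph{Step 1: moments of the gap.} Fix $w$. Let $Y_i=\pop(w)-\ell(w,Z_i)$ and $\Gamma=[A_k(Y)]_+=[\pop(w)-\emp_k(w,S)]_+$. We claim that
\begin{equation}\label{eq:moments}
\|\Gamma\|_{pj}\le s\,\psi(j)\quad\text{for all }j\in[k],\qquad\text{where }s=204\,p\,\sigma .
\end{equation}

Let $r=\min\{p,2\}$. Since $e^{\min\{x,1\}}\le1+x+|x|^r$ on $\bR$, Lemma~\ref{lem:trunc} applies to $X=Y$ with $\tau=\sigma(n/j)^{1/r}$. As $A_k\le A_j$, it gives
\begin{equation}\label{eq:first}
\|\Gamma\|_{pj}\le34\,p\,\sigma(j/n)^{1-1/r}.
\end{equation}
This proves~\eqref{eq:moments} for $p\le2$. It also does so for $p>2$ and $j>k/2$, since then $\psi(j)\ge\sqrt{j/(2n)}$.

Suppose that $p>2$ and $j\le k/2$. Let $\delta=k/(3n)$, $X_i=Y_i-\delta[-Y_i]_+$, and $F=\sum_i[-Y_i]_+$. If $A_k(Y)>0$, no negative term is deleted in $A_k(Y)$ or in $A_j(X)$. Since $(n-j+1)/(n-k+1)\ge1+\delta$, we then have
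\[
A_k(Y)=A_k([Y]_+)-\frac F{n-k+1}\le A_j([Y]_+)-\frac{(1+\delta)F}{n-j+1}=A_j(X).
\]
Hence, $\Gamma\le[A_j(X)]_+$.

Take $\tau=\sigma(n/j)^{1/p}(2/\delta)^{1-2/p}$ and $V=|Y_1|/\tau$. We have $e^{\min\{X_1/\tau,1\}}\le1+X_1/\tau+V^2$; for $Y_1<0$, this uses $(1+\delta)^2/2\le1$. Moreover, $\bE X_1=-\delta\,\bE|Y_1|/2$. Therefore,
\[
\bE e^{\min\{X_1/\tau,1\}}\le1+\bE\Big[V^2-\frac\delta2V\Big]\le1+(2/\delta)^{p-2}\,\bE V^p\le1+\frac jn .
\]
Also, $\bE[X_1/\tau]_+^p\le\bE V^p\le j/n$. Lemma~\ref{lem:trunc} yields $\|\Gamma\|_{pj}\le s(j/n)^{1-1/p}(n/k)^{1-2/p}$. Together with~\eqref{eq:first}, this proves~\eqref{eq:moments}.

\emph{Step 2: change of measure.} Define $U=U(w,S)\ge1$ by
\[
U^{pk}=1+\sum_{j=1}^k\Big(\frac{\Gamma}{2s\psi(j)}\Big)^{pj}.
\]
By~\eqref{eq:moments}, $\bE U^{pk}\le2$. By Lemma~\ref{lem:holder}, with probability at least $1-\beta$, all posteriors satisfy $\bE^SU\le1+x$, where $x=e^{\comp/(pk)}-1$ and $\comp=\comp_{pk}$.

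By construction, $\Gamma\le2s\psi(j)U^{k/j}$ for all $j\in[k]$. If $U<e$, choose $j=\lfloor k\log U\rfloor+1$, so that $U^{k/j}\le e$ and $j\le1+k(U-1)$. If $U\ge e$, choose $j=k$ and use $U\le e(U-1)$. In both cases,
\[
\Gamma\le2es\big[\psi(1+k(U-1))+\psi(k)(U-1)\big].
\]
The right side is increasing and concave in $U$, so Jensen's inequality gives
\[
\bE^S\Gamma\le2es\big[\psi(1+kx)+\psi(k)x\big].
\]
Recall that $\psi(t)/t$ is non-increasing. If $\comp\le k$, then $kx\le2\comp$ and $1\le2\comp$, so the bracket is at most $6\psi(\comp)$. If $\comp>k$, it is at most $2(1+x)\psi(k)$. Since $\pop\le\emp_k+\bE^S\Gamma$, the theorem follows. \hfill$\square$

\section{Proof of Theorem~\ref{th:char}}\label{app:char}

The definition of $k$ means that $\kappa_k\le\kappa$ and that $\zeta\coloneqq1-\kappa(1-k/n)>0$.

\emph{Suppose that (b) holds.} As $f^*$ is non-decreasing, there is a $K_0$ such that $f^*(x)\le\Phi(Bx)^k+K_0$ for all $x\ge0$. With $\Gamma$ and $Y$ as in Appendix~\ref{app:moment}, we have $\Gamma\le[Y_{(k)}]_+$. Thus,
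\[
\bE\Phi(\Gamma)^k\le\sum_{|J|=k}\prod_{i\in J}\bE\Phi(|Y_i|)\le\binom nk .
\]
Integrate the inequality $L\Gamma/B\le f(L)+f^*(\Gamma/B)$ under $\bQ_W$, and apply Markov's inequality to $\int\Phi(\Gamma)^k\,\mathrm d\bQ_W$. With probability at least $1-\beta$, all posteriors with $\D_f\le d$ satisfy $\bE^S\Gamma\le B\big(d+K_0+\binom nk/\beta\big)$. By~\eqref{eq:kappa}, this proves (a).

\emph{Suppose that (b) fails.} Subtracting a supporting line $m(u-1)$ from $f$ leaves $\D_f$ unchanged and turns $f^*(x)$ into $f^*(x+m)-m$. This does not affect (b), because $\Phi(2x)\ge2\Phi(x)\to\infty$. So we may assume that $f\ge0$, and then $f$ is non-decreasing on $[1,\infty)$. Fix $\eta\in(0,1)$ so small that
\[
\eta(1+f(0))+f\big(1/(1-\eta)\big)\le d .
\]

Let $B>0$ be arbitrary. There are arbitrarily large $x$ with $f^*(x)>K\coloneqq\Phi(Bx)^k$. For such an $x$, let $u=K/x$, which exceeds $1$ when $x$ is large. Some $v$ satisfies $xv-f(v)>K$, so $v>u$ and $f(v)<xv$. By convexity,
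\[
f(u)\le\frac{u-1}{v-1}f(v)\le\frac uvf(v)\le K .
\]

Consider the memorization problem of Section~\ref{sec:memo} with $b=Bx$, $N=\lceil2k\Phi(b)\rceil$, and $\varepsilon=\eta uN^{-k}$. It is $\Phi$-bounded, since every list satisfies
\[
\bE\Phi(|\ell(w,Z)-\pop(w)|)\le\frac kN\Phi(b)+\Phi\Big(\frac{kb}N\Big)\le\frac{2k}N\Phi(b)\le1 .
\]
For large $x$, we have $K\le N^k\le(3k)^kK$, and so $\eta(3k)^{-k}/x\le\varepsilon\le\eta$. The density $L$ equals $u$ on the memorized list, $0$ on the other lists, and $(1-\varepsilon)/(1-\eta)$ on $\circ$. Hence,
\[
\D_f\le\eta N^{-k}f(u)+\eta f(0)+f\big(1/(1-\eta)\big)\le d .
\]
For large $x$, we also have $k/N\le\zeta/2$. Then~\eqref{eq:memo} gives
\[
\pop-\kappa\emp\ge\varepsilon b\,\zeta/2\ge\eta\,\zeta(3k)^{-k}B/2,
\]
with $\emp=0$ if $k=n$. Since $B$ is arbitrary, the last assertions of the theorem hold and (a) fails. \hfill$\square$

\section{Proof of Theorem~\ref{th:minimax}}\label{app:minimax}

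By scaling, let $\sigma=1$. In (i), we may assume that $\alpha>1$, since $\D_\alpha$ is monotone in $\alpha$. The claim is then Theorem~\ref{th:char} with $\Phi(x)=x^p$, $f(u)=u^\alpha-1$, and $\kappa=\kappa_k$. The upper bounds in (ii) and (iii) follow from Theorem~\ref{th:moment} and Lemma~\ref{lem:fixed}, together with~\eqref{eq:kappa}. It remains to prove the lower bounds.

Consider a hypothesis whose loss is $b$ with probability $\theta$, and $0$ otherwise. Let $\rho=(k-1)/n$ and $\eta\in(\rho,1]$. Call the hypothesis \emph{lucky} if $\emp(w,S)\le(1-\eta)b\theta$, and let $\pi$ be the probability of this event. A lucky hypothesis satisfies
\[
\pop(w)-\kappa_k\emp(w,S)\ge g\coloneqq b\theta\,\frac{\eta-\rho}{1-\rho}.
\]
We use two constructions.
\begin{enumerate}
\item[(A)] If $\pi>\beta$, take this single hypothesis. All divergences vanish, and the gap $\pop-\kappa_k\emp$ is at least $g$ with probability larger than $\beta$.
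\item[(B)] If $\pi>e^{-d}$, take $N$ such hypotheses with independent losses and a uniform prior. Let the posterior be uniform on the lucky ones. By the law of large numbers, with probability tending to one as $N\to\infty$, it has $\D_\infty\le d$ and a gap of at least $g$.
\end{enumerate}

\emph{Lower bound in (ii).} Take $b=(2\theta)^{-1/p}$. Then~\eqref{eq:moment} holds, and $b\theta\ge\theta^{1-1/p}/2$. Since $\max\{d,\log(1/\beta)\}>t/3$, one of (A) and (B) gives $\Delta^\star\ge g$ whenever $\pi\ge e^{-t/3}$.

If $p\le2$ or $k>n/4$, let $\eta=1$ and $\theta=t/(6n)$. Then $\pi=(1-\theta)^n\ge e^{-t/3}$ and $g\ge(t/n)^{1-1/p}/12\ge\psi(t)/48$.

Otherwise, let $\eta=\max\{2k/n,\sqrt{t/n}\}\le1/2$ and $\theta=t/(27n\eta^2)\le1/27$. The reverse Chernoff bound of~\cite{klein} states that $\pi\ge e^{-9\eta^2\theta n}$ whenever $\eta,\theta\le1/2$ and $\eta^2\theta n\ge3$. As $t\ge81$, it gives $\pi\ge e^{-t/3}$. Moreover,
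\[
g\ge\frac{\eta\,\theta^{1-1/p}}4\ge\frac1{108}\Big(\frac tn\Big)^{1-1/p}\eta^{-(1-2/p)}\ge\frac{\psi(t)}{216}.
\]

\emph{Lower bound in (iii).} Fix $\eta\in(0,1/2)$. For $s\in[\sqrt t,t]$, let
\[
\theta=\frac{2(1-2\eta)s}{n\eta^2},\qquad b=\sqrt{\frac s{t\theta}},\qquad m=\lfloor(1-\eta)n\theta\rfloor .
\]
Then $\theta\to0$, $m\to\infty$, and the variance of the loss is at most $s/t$.

Let $\mathrm d(\cdot\|\cdot)$ be the binary relative entropy. A binomial variable with parameters $n$ and $\theta$ equals $m$ with probability at least $(8m)^{-1/2}e^{-n\,\mathrm d(m/n\|\theta)}$~\cite[Lemma 4.7.1]{ash}. Taylor's formula gives $\mathrm d(x\|\theta)\le(\theta-x)^2/(2x(1-\theta))$ for $0<x\le\theta$. Therefore, eventually,
\[
\log\frac1\pi\le(1+o(1))\frac{1-2\eta}{1-\eta}\,s<s,\qquad\text{while}\qquad g=(1+o(1))\,s\sqrt{\frac{2(1-2\eta)}{tn}} .
\]

Apply (A) with $s=\log(1/\beta)$ and (B) with $s=d$, on independent coordinates of the instance. Add the loss from (A) to the loss of every hypothesis from (B). If one of the two values of $s$ is below $\sqrt t$, omit that component. The variances add up to at most one. For large $N$, both gaps occur together with probability larger than $\beta$, and their sum is
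\[
(1+o(1))\sqrt{2(1-2\eta)t/n}.
\]
Since $\eta$ can be arbitrarily small, the proof is complete. \hfill$\square$

\end{document}
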